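# SVM versus Least Squares SVM for Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye and Xiong showed that on linearly independent data, the unregularized Least Squares SVM (LS-SVM) is the hard margin SVM for the Mahalanobis distance, whatever the labels. We determine how far this exact equivalence extends. Suppose that on a set of distinct points, the unregularized LS-SVM and the hard margin SVM for some fixed inner product give the same hyperplane for every separable labeling. We prove that the points are affinely independent, with exactly three exceptions up to affine maps: the square, six points in $\mathbb R^4$, and $\{-3,-1,0,1,3\}$. If the inner product may depend on the labels, a set of dimension $r$ still has fewer than $4(r+1)$ points, and $5(r+1)/2$ points are possible for odd $r$. Removing the bias term changes the answer. For pairwise non-parallel data, the Mahalanobis SVM is then one fixed multiple of the unregularized LS-SVM on all separable labelings if and only if the whitened data and their negatives form a root system with roots of equal length.

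## 1 Introduction

The hard margin Support Vector Machine (SVM) solves a quadratic program, while LS-SVM [10] solves a linear system. Ye and Xiong [12] proved that the two coincide on linearly independent data when LS-SVM is unregularized and the margin is measured in the Mahalanobis distance. Neither their hypothesis nor their distance involves the labels. One change of metric therefore turns every separable classification problem on the data into a linear system, and this is the basis of their multi-class result.

Later work has concentrated on the Euclidean distance and a given labeling. Carmichael and Marron [3] characterized when the SVM normal is the maximal data piling direction of [1], for affinely independent data. Muthukumar et al. [8] and Hsu et al. [4] showed that SVM equals the minimum norm interpolant for random data of sufficiently high dimension. Ardeshir et al. [2] located the threshold at dimension $2n\log n$ for $n$ isotropic Gaussian points, and Kaushik et al. [6] treated kernels and structured features. In all of these equivalences, least squares interpolates the labels. The same mechanism underlies Shashua's observation [9] that the SVM normal is the Fisher discriminant of the support vectors.

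On dependent data, LS-SVM can return the SVM hyperplane without interpolating, so these criteria do not decide the question. One might hope that a well-chosen metric, or a special arrangement of the points, would extend the theorem of [12]. Indeed, the two methods were nearly identical on the one dependent dataset tested there. We know of no earlier classification of the dependent data on which they are equivalent.

In this paper, we give this classification for distinct points, in all dimensions and for all inner products chosen without the labels (Theorem 2.1). Without regularization, exactly three affinely dependent sets admit the same hyperplanes for every separable labeling. Thus, from seven distinct points on, affine independence is necessary and sufficient. With regularization, the equivalence is impossible except on at most four collinear points.

We then relax the problem in two ways. We first let the inner product depend on the labels, and show that the number of distinct points is still at most linear in the dimension (Theorem 3.1). We then remove the bias term. For pairwise non-parallel data and the Mahalanobis distance, equivalence up to a fixed factor characterizes root systems (Theorem 4.1). For example, it holds for 120 vectors in $\mathbb R^8$.

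**Notation** $X$ is a set of $n\ge3$ distinct points. For $A\subseteq X$, $1_A\in\mathbb R^n$ is its indicator vector, and $\mathbf 1=1_X$. We write $A+a$ and $A-a$ for adding and removing a point. An *extreme point* of a finite set is an extreme point of its convex hull. The word *vertex* is reserved for extreme points of $X$. An *affine dependency* is a vector $\nu$ with $\sum_a\nu_a=0$ and $\sum_a\nu_a a=0$.

### 1.1 An overview of the two classifiers

Let $r$ be the dimension of the affine hull of $X$. We identify this hull with $\mathbb R^r$, with the centroid at the origin, so that the covariance matrix $S=\frac1n\sum_{a\in X}aa^T$ is invertible. Nothing is lost, since an SVM in a larger space restricts on the hull to the SVM for the induced distance.

A *cut* is a set $A\subseteq X$ such that some affine function is positive on $A$ and negative on $X\setminus A$. It defines labels $y=2\cdot1_A-\mathbf 1$. The cuts $\emptyset$ and $X$ are *trivial*. For a nontrivial cut and a positive definite matrix $M$, the hard margin SVM is the unique $f(x)=w^Tx+b$ that solves

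$$\min\ w^TMw\quad\text{subject to}\quad y_af(a)\ge1\ \text{ for all }a\in X .$$

The choice $M=I$ gives the Euclidean SVM. The choice $M=S$ gives the Mahalanobis SVM, called *Hard M-SVM* in [12].

LS-SVM minimizes $\sum_a(f(a)-y_a)^2+C\|w\|^2$, where $C\ge0$. Its solution is $2F_A-1$, where

$$F_A(x)=\sum_{a\in A}P(a,x),\qquad P(a,x)=\frac1n+a^T(nS+CI)^{-1}x .$$

The two classifiers are *equivalent on a cut* if their decision functions are positive multiples of each other. They are *equivalent on $X$* if this holds for every nontrivial cut.

Let $P$ also denote the matrix with entries $P_{ab}=P(a,b)$, and let $Q=I-P$. Then $0\preceq Q\preceq I$ and $Q\mathbf 1=0$. The matrix $Q$ is the identity on the space of affine dependencies, whose dimension is $k=n-1-r$. If $C=0$, it is the orthogonal projection onto that space. If $C>0$, it has rank $n-1$. Put

$$z_A=Q^{1/2}1_A,\qquad z_a=z_{\{a\}},\qquad q_a=\|z_a\|^2=1-P_{aa}.$$

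For $C=0$, the vectors $z_a$ form a Gale transform of $X$ [13]. The signed residual of $a$ and the largest signed residual are

$$\delta_A(a)=y_a\big(1_A(a)-F_A(a)\big)=y_a\langle z_A,z_a\rangle,\qquad D_A=\max_{a\in X}\delta_A(a).$$

The LS-SVM margin of $a$ is $y_a(2F_A(a)-1)=1-2\delta_A(a)$. Since $Q^2\preceq Q$,

$$\sum_{a\in X}\delta_A(a)^2\le\|z_A\|^2. \tag{1}$$

A point is *active* for $A$ if $\delta_A(a)=D_A$. We write $N_A$ for the set of active points outside $A$, and $N_v$ for $N_{\{v\}}$. For a trivial cut, $z_A=0$ and all points are active. Passing to the complement of $A$ changes the sign of $z_A$ and preserves $\delta_A$.

## 2 SVM versus LS-SVM for a fixed distance measure

This section classifies the sets on which the two classifiers are equivalent. The result is Theorem 2.1. Most of its proof uses only two consequences of equivalence, neither of which mentions $M$:

* **(B)** For every nontrivial cut $A$, we have $D_A<1/2$, and both $A$ and $X\setminus A$ contain an active point.
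* **(U)** Any two different cuts differ at a point that is active for at least one of them.

**Lemma 2.1** *If on each nontrivial cut LS-SVM is equivalent to the SVM for some $M$, then (B) holds. If one $M$ serves for all cuts, then (U) also holds.*

**Proof** The SVM hyperplane separates the classes, and its smallest margin is attained in both of them. This is (B). The active points are exactly those whose SVM constraints hold with equality.

Property (U) is clear if either cut is trivial. Suppose that two nontrivial cuts differ only at points that are inactive for both. Deleting constraints that are slack at an optimum of a convex program preserves that optimum. Hence both SVM solutions are optimal for the training set on which the two labelings agree. This set contains both classes, so its SVM solution is unique. The two cuts are therefore equal. □

Conversely, assume (B), and let $w_A$ be the gradient of $F_A$. The function $(2F_A-1)/(1-2D_A)$ is feasible for the SVM. By the Karush–Kuhn–Tucker conditions, it is optimal if and only if some $\beta\in\mathbb R^n$ satisfies

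$$Mw_A=\sum_a\beta_aa,\qquad\sum_a\beta_a=0,\qquad y_a\beta_a\ge0,\qquad\beta_a=0\text{ for inactive }a. \tag{2}$$

Call a cut *tight* if $\|z_A\|^2=D_A$. The next lemma is our main tool. It comes from a quantity that cannot increase when the hyperplane is pushed across an active point.

**Lemma 2.2** *Assume (B). Let $A\ne X$ be a cut, and let $a$ be an extreme point of $N_A$. Then $A+a$ is a cut. If $A$ is tight, then $A+a$ is tight, $a$ is active for $A+a$, and*

$$\langle z_A,z_{A+a}\rangle=0,\qquad D_A+D_{A+a}=q_a .$$

**Proof** The affine function $F_A-D_A$ is positive on $A$, zero on $N_A$, and negative on the rest of $X$. Add a small multiple of an affine function that is positive at $a$ and negative on $N_A-a$. This shows that $A+a$ is a cut.

Let $\eta(A)=\|z_A\|^2-D_A$. Since $\langle z_A,z_a\rangle=-D_A$,

$$\eta(A)=\langle z_A,z_{A+a}\rangle=\|z_{A+a}\|^2-\delta_{A+a}(a)\ge\eta(A+a). \tag{3}$$

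By (B), the step can be repeated until it reaches $X$, where $\eta=0$. Hence $\eta\ge0$ on every cut. If $\eta(A)=0$, all terms in (3) vanish. The last identity follows from $z_a=z_{A+a}-z_A$. □

By taking complements, we may also remove from a tight cut $A$ an extreme point of its set of active points in $A$. The result is tight, and the removed point stays active.

A *sweep* is a chain $\emptyset=A_0\subset A_1\subset\dots\subset A_n=X$ built by the steps of Lemma 2.2. All its cuts are tight, and it may start with any vertex. In particular, for every vertex $v$,

$$D_{\{v\}}=q_v<\tfrac12,\qquad P_{va}\le q_v\ \text{ for }a\ne v,\ \text{ with equality exactly on }N_v\ne\emptyset. \tag{4}$$

A single sweep already limits the size of $X$.

**Lemma 2.3** *Assume (B). Then $n<4(r+1)$. If $r=1$, then either $C>0$ and $n\le4$, or $C=0$ and $X$ is an affine image of $T=\{-3,-1,0,1,3\}$.*

**Proof** Number the points in the order of a sweep. Let $c_t=1_{A_t}-\frac tn\mathbf 1$ and $\Gamma=\sum_{t=1}^{n-1}c_tc_t^T$. By Lemma 2.2,

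$$\operatorname{tr}Q=\sum_aq_a=2\sum_tD_{A_t}=2\sum_t\|z_{A_t}\|^2=2\operatorname{tr}(Q\Gamma).$$

The vectors $c_t$ form the basis of $\mathbf 1^\perp$ dual to the differences $e_t-e_{t+1}$ of standard basis vectors. So $\Gamma$ is the pseudo-inverse of the Laplacian of a path, whose nonzero eigenvalues are $4\cos^2(\pi j/2n)$ for $1\le j<n$. On $\mathbf 1^\perp$, the matrix $H=4\Gamma-2I$ therefore has eigenvalues $\tan^2(\pi j/2n)-1$, and $\operatorname{tr}(QH)=0$.

For symmetric matrices, the trace of the product is at least the sum of the products of their eigenvalues taken in opposite orders [7]. The $k$ largest eigenvalues of $Q$ equal 1, and the others are nonnegative. If $k\ge n/2$, the eigenvalues of $H$ with $j>k$ are positive, and so

$$\sum_{j=1}^k\tan^2\frac{\pi j}{2n}\le k. \tag{5}$$

Comparison with an integral gives $\tan\theta/\theta\le2$ for $\theta=\pi k/2n$. If $n\ge4(r+1)$, then $k\ge3n/4$ and $\tan\theta/\theta\ge8(1+\sqrt2)/(3\pi)>2$. Hence $n<4(r+1)$.

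Now let $r=1$, so $n\le7$ and $k=n-2$. For $n=6$, the last two terms of (5) are 1 and 3. For $n=7$, they exceed 1 and 4. The other terms are positive, so (5) fails in both cases and $n\le5$.

Rescale the points by $(nS+C)^{-1/2}$ to get $\xi_1>\dots>\xi_n$. Then $P_{ij}=1/n+\xi_i\xi_j$. Also $\tau=\sum_i\xi_i^2\le1$, with equality exactly when $C=0$. Let $\sigma_t=\xi_1+\dots+\xi_t$, which is positive for $1\le t<n$. The sweep from $\xi_1$ takes the points in order. Its orthogonality relations give

$$\sigma_t\sigma_{t+1}=\frac{t(n-t-1)}n,\qquad\text{and hence}\qquad\tau=2\sum_{t=1}^{n-1}\sigma_t^2-\frac{(n-1)(n-2)}3 .$$

If $n=3$ and $\tau=1$, then $\sigma_1/\sigma_2\in\{2,1/2\}$. If $n=4$ and $\tau=1$, then $\sigma_3=\sigma_1$ and $\sigma_2/\sigma_1\in\{1,2\}$. In each case two points coincide, which is excluded.

If $n=5$, then $\sigma_3=\frac43\sigma_1$, $\sigma_4=\frac34\sigma_2$, and

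$$\sum_t\sigma_t^2=\frac{25}9\sigma_1^2+\frac{25}{16}\sigma_2^2\ge\frac{25}6\sigma_1\sigma_2=\frac52 .$$

So $\tau\ge1$, and equality must hold. This forces $C=0$ and $\sigma\propto(3,4,4,3)$, that is, $\xi\propto(3,1,0,-1,-3)$. □

We now distinguish whether some set $N_v$ contains a vertex. If one does, $Q$ is almost determined.

**Lemma 2.4** *Assume (B) and (U). If $N_v$ contains a vertex for some vertex $v$, then $Q=q\varepsilon\varepsilon^T$ for some $q\ge0$ and $\varepsilon\in\{\pm1\}^n$.*

**Proof** We first show that $z_j=-z_v$ whenever $v$ and $j\in N_v$ are vertices. The cut $\{v,j\}$ is tight by Lemma 2.2, and $\langle z_v,z_j\rangle=-q_v$. By (U), $v$ is active for $\{v,j\}$ or for $\{j\}$. In the first case, $\|z_v+z_j\|^2=\langle z_v+z_j,z_v\rangle=0$. In the second case, we also have $\langle z_v,z_j\rangle=-q_j$, and again $\|z_v+z_j\|^2=0$.

Fix such a pair $B=\{v,j\}$, and let $u$ be any other vertex. Since $z_B=0$, all points are active for $B$. So $B+u$ is a tight cut, with $z_{B+u}=z_u$ and $D_{B+u}=q_u$. Applying (U) to $\{u\}$ and $B+u$ gives $|\langle z_u,z_v\rangle|=q_u$. Hence some $b\in B$ has $\langle z_u,z_b\rangle=-q_u$, which means that $b\in N_u$. By the first paragraph, $z_u=-z_b$.

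Thus every vertex $u$ has $z_u=\pm z_v$, and there is another vertex $u'$ with $z_u+z_{u'}=0$. The affine function $F_{\{u,u'\}}$ then equals the indicator of $\{u,u'\}$ on $X$. A point that is not a vertex would be a convex combination of vertices with positive weight on some $u$. The function $F_{\{u,u'\}}$ would be both positive and zero there. So all points are vertices, and $z_a=\pm z_v$ for all $a$. □

The remaining case takes three lemmas, which together force $X$ onto a line. The first one produces collinear points.

**Lemma 2.5** *Assume (B). If $a\ne b$ and $P_{ab}\ge P_{aa}$, then $a$ lies strictly between $b$ and another point of $X$.*

**Proof** Let $L$ be the set of points of $X$ on the line through $a$ and $b$, and suppose that $a$ is an endpoint of $L$. Since $P(a,\cdot)$ is affine, $P_{ac}\ge P_{aa}>0$ for all $c\in L$.

Choose an affine function whose zero set in $X$ is exactly $L$, and let $E$ be the part of $X$ where it is positive. Small perturbations of this function show that $E+a$ and $E\cup(L-a)$ are cuts. LS-SVM classifies $a$ correctly in both, so

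$$F_E(a)+P_{aa}>\frac12>F_E(a)+\sum_{c\in L-a}P_{ac}\ge F_E(a)+P_{aa}.$$

This is a contradiction. □

**Lemma 2.6** *Assume (B) and (U). Let $v$ be a vertex such that $N_v$ has at least two points and contains no vertex. Then at least two vertices $u$ have $q_u>q_v$.*

**Proof** Put $q=q_v$. We claim that every extreme point $j$ of $N_v$ has $P_{jj}>q$.

Suppose instead that $P_{jj}\le q$. By Lemma 2.2 and (B), the number $D'=D_{\{v,j\}}=1-P_{jj}-q$ satisfies

$$1-2q\le D'<\tfrac12 .$$

So $q>1/4$. Inequality (1) for $\{v\}$ gives $(1+|N_v|)q^2\le q$, and therefore $N_v=\{j,j'\}$ has exactly two points.

Let $z'=z_v+z_j$, $z''=z_v+z_{j'}$, and $D''=D_{\{v,j'\}}$. By Lemma 2.2, $z'$ and $z''$ are orthogonal to $z_v$, and their squared norms are $D'$ and $D''$. Set

$$g=-\langle z',z''\rangle=\delta_{\{v,j\}}(j')=\delta_{\{v,j'\}}(j)\le\min(D',D'').$$

The set $A=\{v,j,j'\}$ is a cut, obtained by thresholding $F_{\{v\}}$ just below $q$. From $z_A=z'+z''-z_v$ we get

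$$\delta_A(v)=-q,\qquad\delta_A(j)=q+D'-g,\qquad\delta_A(j')=q+D''-g .$$

In particular, $A$ is nontrivial. By (U), $j'$ is active for $\{v,j\}$ or for $A$. Either alternative gives $D'\le D''$. Exchanging $j$ and $j'$ gives $D'=D''$.

Let $s=q+D'-g\ge q$. By (B), $D_A=s<1/2$, and some point outside $A$ also has residual $s$. Since $\|z_A\|^2=2s-q$, inequality (1) gives

$$q^2+q\le2s-3s^2\le\tfrac13. \tag{6}$$

Hence $q<0.27$, and $g=q+D'-s>\frac12-q>0.23$.

If $s=q$, then (6) gives $q\le1/4$, which is false. So $g<D'$, and $j'$ is inactive for $\{v,j\}$. By (B), that cut has an active point outside $\{v,j,j'\}$. Now (1) gives $2D'^2+g^2\le D'$, so

$$g^2\le D'(1-2D')<\tfrac12(4q-1)<0.04 .$$

This contradicts $g>0.23$ and proves the claim.

Let $j$ be an extreme point of $N_v$. The affine function $P(j,\cdot)$ attains its maximum over $X$ at a vertex $u$, and $u\ne j$. Then $P_{ju}\ge P_{jj}>q=P_{jv}$. So $u\ne v$, and $q_u\ge P_{uj}>q$ by (4).

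By Lemma 2.5, $j$ lies strictly between $u$ and another point of $X$. That point must be $v$, because $\{v,j\}$ is a cut. On the segment from $v$ to $u$, the affine function $P(v,\cdot)$ starts at $1-q>q$, so it takes the value $q$ only once. Different extreme points of $N_v$ thus give different vertices $u$, and $N_v$ has at least two extreme points. □

**Lemma 2.7** *Assume (B) and (U). If $v$ is a vertex with $N_v=\{j\}$, then $v$ is the first or the last point of every sweep.*

**Proof** We claim that every tight cut $A\ne\{v\}$ that contains $v$ also contains $j$. Let $A$ be a minimal counterexample. The active points for $\{v\}$ are $v$ and $j$. So by (U), some point of $A-v$ is active for $A$.

The set of active points in $A$ therefore has an extreme point $a\ne v$. Then $A-a$ is tight, and $a$ is active for it. Minimality gives $A-a=\{v\}$. Hence $a\in N_v$, so $a=j$, a contradiction.

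Suppose that a sweep adds $v$ at step $t$, where $1<t<n$. Then $A_t$ and $X\setminus A_{t-1}$ are tight cuts that properly contain $\{v\}$. Both must contain $j$, but their intersection is $\{v\}$. □

It remains to examine the sets left by Lemma 2.4. Let $u_1,\dots,u_m$ be the corners of a regular simplex in $\mathbb R^{m-1}$ centered at the origin, and define

$$X_m=\{(u_i,0):1\le i\le m\}\cup\{(0,u_i):1\le i\le m\}\subset\mathbb R^{2m-2}.$$

So $X_2$ is a square, and $X_3$ consists of two concentric triangles in orthogonal planes.

**Lemma 2.8** *Let $C=0$. On $X_2$ and $X_3$, LS-SVM is equivalent to Hard M-SVM. On $X_m$ with $m\ge4$, it is not equivalent to the SVM for any $M$.*

**Proof** Let $\varepsilon$ be $+1$ on one simplex and $-1$ on the other. It spans the affine dependencies, so $Q=\varepsilon\varepsilon^T/(2m)$. The labelings $\pm\varepsilon$ are not separable.

For any other labeling $y$, let $K=\{a:y_a\ne\varepsilon_a\}$, and choose the sign of $\varepsilon$ so that $1\le|K|\le m$. Then

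$$\delta_A(a)=y_a\varepsilon_a\,\frac{m-|K|}{2m}<\frac12,$$

so $y$ is separable. If $|K|=m$, all points are active. Otherwise the active points are those outside $K$. There are more than $m$ of them, so they meet both simplices and hence both classes. Thus (B) holds.

The positive definite matrices $M$ that satisfy (2) for all cuts form a convex set. This set is invariant under conjugation by the orthogonal symmetries of $X_m$. These symmetries permute each simplex separately and exchange the two, so they act irreducibly. The average of a symmetric matrix over them is therefore scalar, and $S$ is scalar too. So if any $M$ works, then $M=S$ works.

For $M=S$, the solutions of the two linear equations in (2) are, up to a positive factor,

$$\beta=y-\bar y\mathbf 1+\lambda\varepsilon,\qquad\lambda\in\mathbb R,$$

where $\bar y$ is the mean label. If $|K|=m$, then $\lambda=0$ satisfies (2). If $|K|<m$, we need $\beta=0$ on $K$, that is, $\lambda=1-y_a\bar y$ for all $a\in K$. This is possible exactly when $K$ lies in one class or $\bar y=0$. In that case $\lambda\ge0$, and $y_a\beta_a=1-y_a\bar y+\lambda\ge0$ outside $K$.

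For $m\le3$ and $|K|<m$, either $K$ lies in one class, or it has one point in each and $\bar y=0$. For $m\ge4$, let $K$ consist of two points of one simplex and one point of the other. Then neither condition holds. □

We can now prove the main result.

**Theorem 2.1** *Let $X$ consist of $n\ge3$ distinct points. Suppose that LS-SVM with parameter $C\ge0$ is equivalent on $X$ to the hard margin SVM for some positive definite $M$. The matrix $M$ may depend on $X$ and $C$, but not on the labels.*

1. *If $C=0$, then $X$ is affinely independent or affinely isomorphic to $X_2$, $X_3$, or $T$.*
2. *If $C>0$, then $X$ is collinear and $n\le4$.*

*Conversely, on every set listed in part 1, LS-SVM with $C=0$ is equivalent to Hard M-SVM.*

**Proof** By Lemma 2.1, (B) and (U) hold. Suppose first that $N_v$ contains a vertex for some vertex $v$. By Lemma 2.4, $Q$ has rank at most one. Since $n\ge3$, this forces $C=0$. If $Q=0$, then $X$ is affinely independent.

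Otherwise the affine dependencies are spanned by a sign vector orthogonal to $\mathbf 1$. A point set is determined up to affine isomorphism by its dependencies, so $X$ is isomorphic to $X_m$ with $n=2m$. An affine change of coordinates preserves the unregularized LS-SVM and replaces $M$ by another positive definite matrix. Lemma 2.8 gives $m\in\{2,3\}$.

Suppose next that no $N_v$ contains a vertex. Order the vertices by decreasing $q_v$. By Lemma 2.6, the first two have $|N_v|=1$. If there were a third vertex, then by Lemma 2.7 a sweep starting there would have to end at each of the first two. So $X$ has only two vertices, and $r=1$. Lemma 2.3 completes parts 1 and 2.

For the converse, note that both classifiers are affinely invariant. The independent case is the theorem of [12]: all points are active, and a multiple of $y-\bar y\mathbf 1$ satisfies (2). Lemma 2.8 covers $X_2$ and $X_3$. On $T$,

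$$F_{\{3\}}(x)=\frac15+\frac{3x}{20},\qquad F_{\{1,3\}}(x)=\frac25+\frac x5 .$$

These functions equal $1/2$ at $x=2$ and $x=1/2$, the midpoints between the classes. The other cuts follow by reflection and complementation. □

## 3 SVM versus LS-SVM for label-dependent distance measures

We now allow a different matrix $M$ for each labeling, as in supervised metric learning. Property (U) is lost, and dependent examples exist in arbitrarily high dimension. Their size, however, is at most linear in the dimension.

**Theorem 3.1** *Fix $C\ge0$, and let $X$ consist of $n\ge3$ distinct points whose affine hull has dimension $r$. Suppose that on each nontrivial cut, LS-SVM is equivalent to the hard margin SVM for some positive definite $M$, which may depend on the cut. Then $n<4(r+1)$. For $C=0$ and every odd $r$, there is such a set with $n=5(r+1)/2$.*

**Proof** The upper bound follows from Lemmas 2.1 and 2.3.

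For the construction, we first show that (B) is sufficient. Given a nontrivial cut, take active points $a\in A$ and $b\notin A$, and write $w=w_A$. Then $w^T(a-b)=1-2D_A>0$. The matrix

$$M=I-\frac{ww^T}{w^Tw}+\frac{(a-b)(a-b)^T}{w^T(a-b)}$$

is positive definite and satisfies $Mw=a-b$. So (2) holds with $\beta=1_{\{a\}}-1_{\{b\}}$.

Let $r=2p-1$, and take

$$X=\{te_{2i-1}+e_{2i}:t\in T,\ 1\le i\le p\}\subset\mathbb R^{2p}.$$

This set has $5p$ points, and its affine hull has dimension $r$. Affine functions can be prescribed independently on its $p$ copies of $T$, so LS-SVM fits each copy separately. A cut of $X$ restricts to a cut of each copy. Hence $D_A<1/2$. If $D_A>0$, a copy that attains it has active points in both classes. If $D_A=0$, every restricted cut is trivial and all points are active. Thus (B) holds. □

## 4 SVM versus LS-SVM without a bias term

The proof of Lemma 2.2 moves a hyperplane across the whole dataset, which requires a bias term. Without one, much larger configurations appear.

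Let $x_1,\dots,x_n$ be nonzero, pairwise non-parallel vectors spanning $\mathbb R^r$. We no longer center the data, and we replace $S$ by $R=\sum_ix_ix_i^T$. A labeling $y$ is now *separable* if some $w$ has $y_iw^Tx_i>0$ for all $i$. The two classifiers become

$$w^{LS}(y)=R^{-1}\sum_iy_ix_i,\qquad w^M(y)=\arg\min\{w^TRw:\ y_iw^Tx_i\ge1\text{ for all }i\}.$$

The whitened data are $v_i=R^{-1/2}x_i$. They satisfy $\sum_iv_iv_i^T=I$.

A *root system* is a finite set $\Phi$ of nonzero vectors such that, for each $\alpha\in\Phi$, we have $\Phi\cap\mathbb R\alpha=\{\pm\alpha\}$ and the reflection in $\alpha^\perp$ preserves $\Phi$. No integrality is required. We use the following standard facts [5].

* The roots on one side of a generic hyperplane form a *positive system*. It contains a subset of *simple roots* of which every positive root is a nonnegative combination.
* The reflection in a simple root permutes the other positive roots.
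* Every root system is an orthogonal union of irreducible ones, and the reflection group of each acts irreducibly on its span. The *Coxeter number* of an irreducible root system is its number of roots divided by its rank.

The second half of the next proof reduces the problem to zonotopes that are inscribed in a sphere and have equal edges. Winter [11] showed that these come from root systems. We include the short planar argument for this step.

**Theorem 4.1** *Let $x_1,\dots,x_n$ be as above. There is a constant $\gamma$ such that $w^M(y)=\gamma\,w^{LS}(y)$ for every separable $y$ if and only if $\Phi=\{\pm v_i\}$ is a root system whose roots have equal length. In that case $\gamma=n/r$. Up to rescaling the roots, the systems that occur are exactly those whose irreducible components share one Coxeter number $h$, and then $\gamma=h/2$.*

**Proof** In whitened coordinates, LS-SVM returns $s_y=\sum_iy_iv_i$. The SVM returns the shortest vector $w_y$ with $y_i\langle w_y,v_i\rangle\ge1$ for all $i$.

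Suppose that $\Phi$ is a root system with common squared length $\ell$. A separable labeling gives a positive system $\{y_iv_i\}$. The reflection in a simple root $\alpha$ sends $s_y$ to $s_y-2\alpha$, so $\langle s_y,\alpha\rangle=\ell$. Every positive root is a nonnegative combination of simple roots, and by the triangle inequality its coefficients sum to at least 1. Hence $s_y/\ell$ is feasible, with equality at the simple roots. It is also a nonnegative combination of the simple roots, so it is optimal. Thus $\gamma=1/\ell$. The trace of $\sum_iv_iv_i^T=I$ gives $\gamma=n/r$.

Conversely, suppose that $w_y=\gamma s_y$ for all separable $y$. Since $\langle w_y,s_y\rangle\ge n$, we have $\gamma>0$. Separable labelings correspond to the chambers cut out by the distinct hyperplanes $v_i^\perp$. Let $y$ and $y'$ be adjacent across $v_i^\perp$, so that

$$w_y-w_{y'}=2\gamma y_iv_i .$$

Moving slightly from $w_y$ toward $w_{y'}$ decreases the norm and preserves every constraint except possibly the $i$-th. So the $i$-th constraint holds with equality at $w_y$, and likewise at $w_{y'}$. It follows that $\gamma\|v_i\|^2=1$ and $\|w_y\|=\|w_{y'}\|$. Every hyperplane separates some adjacent pair of chambers, and the adjacency graph is connected. So all $v_i$ have the same length, and all $s_y$ lie on one sphere.

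Let $\Pi$ be a plane spanned by two of the $v_i$, and suppose that it contains $m$ of them. Choose $g\in\Pi^\perp$ that is not orthogonal to any $v_i\notin\Pi$. Consider the labelings $y_i=\operatorname{sign}\langle g+u,v_i\rangle$ for small generic $u\in\Pi$. Their vectors $s_y$ are the corners of a translate of the convex $2m$-gon $\sum_{v_i\in\Pi}[-v_i,v_i]$.

This polygon has equal sides and is inscribed in a circle, so it is regular. Its edge vectors are $\pm2v_i$. Hence $\Phi\cap\Pi$ consists of $2m$ equally spaced vectors, and it is preserved by the reflection in each of them. Any two non-parallel elements of $\Phi$ span such a plane, so $\Phi$ is a root system.

Finally, take any root system with common squared length $\ell$. On the span of an irreducible component with Coxeter number $h$, the matrix $\sum_iv_iv_i^T$ is scalar by irreducibility. Its trace shows that the scalar is $\ell h/2$. So the system is whitened exactly when every component has $h=2/\ell$. □

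## 5 Examples and discussions

Table 1 lists the irreducible configurations of Theorem 4.1. Any invertible linear map may be applied to them. Linearly independent data whiten to an orthonormal basis, which gives $n$ copies of $A_1$ and $\gamma=1$. So the bias-free form of the theorem of [12] is the case $h=2$.

Table 1: Irreducible examples without a bias term. The data contain one unit vector from each pair of opposite roots.

| Type | $A_r$ | $B_r$ | $D_r$ | $E_6$ | $E_7$ | $E_8$ | $F_4$ | $H_3$ | $H_4$ | $I_2(m)$ |
|---|---|---|---|---|---|---|---|---|---|---|
| $n$ | $r(r+1)/2$ | $r^2$ | $r(r-1)$ | 36 | 63 | 120 | 24 | 15 | 60 | $m$ |
| $\gamma$ | $(r+1)/2$ | $r$ | $r-1$ | 6 | 9 | 15 | 6 | 5 | 15 | $m/2$ |

Type $A_r$ is the pairwise ranking problem. The data are the differences $e_i-e_j$, and the separable labelings are the orderings of $r+1$ items.

The table also gives the largest possible sample size in Theorem 4.1. For odd $r\ge9$, some component has odd rank, so $\gamma\le r$ and $n\le r^2$, with equality for $B_r$. For even $r$, orthogonal copies of $I_2(m)$ make $n$ arbitrarily large.

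The following examples show the role of the hypotheses.

* **Regularization.** Part 2 of Theorem 2.1 is sharp. On $\{-3,-1,1,3\}$ with $C=4$, the LS-SVM thresholds are $-2$, $0$ and $2$, which are the SVM thresholds.
* **Distinct points.** Repeated points give further examples, such as $-1,0,0,1$ with $C=0$.
* **Hyperplanes and normals.** Every nontrivial cut of a regular polygon is preserved by a reflection, so the normals of LS-SVM and Hard M-SVM are always parallel. By Theorem 2.1, the hyperplanes differ for some cut once $n\ge5$. The correlation between normals, used in the experiments of [12], cannot detect this.
* **The fixed factor.** Take the corners of a centered regular simplex in $\mathbb R^r$, $r\ge3$, and use no bias. The symmetries of each separable labeling fix only one line, so $w^M(y)$ and $w^{LS}(y)$ are proportional. These vectors and their negatives do not form a root system, so the factor must depend on $y$.

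## 6 Conclusions

We have determined the range of the exact equivalence between SVM and LS-SVM over all separable labelings. For distinct points and no regularization, the independence hypothesis of Ye and Xiong can be relaxed to affine independence and three further configurations. No inner product chosen without the labels gives more. Without a bias term, for pairwise non-parallel data, equivalence to Hard M-SVM up to a fixed factor holds precisely when the whitened data give a root system with roots of equal length.

Two questions remain open. For label-dependent inner products, we have only placed the supremum of $n/(r+1)$ between $5/2$ and $4$. We have also not classified the data for which only the directions of the two normals agree.
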